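# ON THE DIVERGENCE OF ADAGRAD FOR LORA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Low-rank adaptation (LoRA) trains a weight update in the factorized form $BA$. Recent work shows that a tuned schedule reaches an $\epsilon$-stationary point of the factorized objective in $O(\epsilon^{-4})$ iterations, and that deterministic adaptive stepsizes cannot improve this order. We ask whether the standard adaptive stepsizes attain it, and show that they do not. For every choice of its hyperparameters, AdaGrad-Norm diverges on some bounded 1-smooth loss, with exact gradients and with probability arbitrarily close to one over the random initialization. If its square root is replaced by a power $\alpha\in[0,1)$, convergence on all smooth losses holds exactly when $\alpha>2/3$. On all $(L_0,L_1)$-smooth losses it holds exactly when $\alpha>3/4$. We determine the complexity for every such power. No fixed nonincreasing function of the accumulated squared gradients beats $\epsilon^{-10}$ on smooth losses, or $\exp(\Omega(\epsilon^{-2}))$ on $(L_0,L_1)$-smooth losses, and both exponents are sharp. Finally, we rescale AdaGrad by the factor norm and obtain $O(\epsilon^{-4}+\sigma^2\epsilon^{-8}\log^2(1/\epsilon))$ iterations under gradient noise of variance $\sigma^2$. For $(L_0,L_1)$-smooth losses, this rule needs neither the horizon nor any problem constant.

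## 1 INTRODUCTION

LoRA (Hu et al., 2022) replaces a loss $F(X)$ on weight updates by the objective $J(B,A)=F(BA)$. The curvature of $J$ grows with the factors, and nothing in the method keeps them bounded.

Anonymous (2026) analyzed this problem under generalized smoothness of $F$. That work shows that the schedule $\gamma/\sqrt{t+1}$ needs $O(\epsilon^{-4})$ iterations when $\gamma$ is small relative to the problem constants. It also proves an $\Omega(\epsilon^{-4})$ lower bound for every deterministic rule that picks the stepsize from the history. With noise, both exponents become 8.

These results limit what adaptivity can gain, but they leave open what it can lose. For full fine-tuning, AdaGrad-Norm attains the optimal deterministic rate on smooth losses for all values of its hyperparameters (Ward et al., 2020). This leads to our question: *does AdaGrad also find the right stepsize for LoRA, and if not, what must change?*

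The difficulty is that AdaGrad controls the motion of the factors, whereas smoothness concerns their product. Factor steps of length $t^{-1/2}$ can carry the factors to norm $t^{1/2}$. The product then moves a constant distance at every iteration, and the loss has room to rise between consecutive iterates. Such rises can pay for all the descent that the gradients predict.

Our contributions are the following.

- **Divergence of AdaGrad.** We construct a bounded 1-smooth loss, fixed before the initialization is drawn, on which the factor gradient of AdaGrad-Norm grows like $\sqrt t$. Coordinatewise AdaGrad and Adam with $t^{-1/2}$ decay also diverge on suitable smooth losses.
- **Tight complexity of accumulator rules.** We give matching bounds for all powers $\alpha\in[0,1)$, and lower bounds for arbitrary nonincreasing functions of the accumulator. Generalized smoothness leaves the rate of the tuned schedule unchanged, but it makes all these rules exponentially slow.
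- **An adaptive rule with near-optimal rates.** A factor-rescaled AdaGrad matches the deterministic lower bound of Anonymous (2026), and the stochastic one up to $\log^2(1/\epsilon)$.

## 2 RELATED WORK

**LoRA without bounded factors.** Mu & Klabjan (2025) proved convergence with a stepsize that is divided by the squared factor norm and uses the smoothness constant. Wang et al. (2026) sharpened its complexity to $O(\epsilon^{-4})$. They also obtained $O(\epsilon^{-8})$ for a horizon-tuned normalized momentum method, and $O(\epsilon^{-6})$ under mean-square smoothness. Anonymous (2026) treated generalized smoothness and proved the lower bounds above. None of these works analyzes AdaGrad.

**Convergence of adaptive methods.** AdaGrad is due to Duchi et al. (2011) and McMahan & Streeter (2010). Li & Orabona (2019) studied powers above $1/2$. Under $(L_0,L_1)$-smoothness, Faw et al. (2023) and Wang et al. (2023) proved convergence of AdaGrad-Norm for a sufficiently small, accuracy-independent base rate. Shi et al. (2021) analyzed full-batch RMSprop and Adam with $t^{-1/2}$ decay. These results require smoothness in the trained variables.

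**Counterexamples.** Prescribing iterates and interpolating a loss through them is a standard technique (Cartis et al., 2010). Toint (2023) used it against Adam with a fixed stepsize. Varner & Patel (2024) gave divergent examples for adaptive methods when the gradient is only locally Lipschitz. Our losses are globally smooth, or globally $(L_0,L_1)$-smooth, and the failure comes from the factorization. Section 5.2 combines the constant-gradient trajectory of Anonymous (2026) with an idea of Drori & Shamir (2020): raising function values without changing the observed gradients.

## 3 PROBLEM SETUP

**Objective and stationarity.** Unmarked norms are Frobenius norms. Let $V=(B,A)\in\mathbb R^{m\times r}\times\mathbb R^{r\times n}$ and $J(V)=F(BA)$. For iterates $V_t$, put

$$p_t=\nabla J(V_t),\qquad R_t=\|V_t\|^2,\qquad T_\epsilon=\inf\{t\ge0:\|p_t\|\le\epsilon\}.$$

A method *converges* on $F$ if $T_\epsilon<\infty$ for every $\epsilon>0$.

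**Assumption 3.1 (Lower boundedness).** $F\in C^2$ and $F_\star=\inf F>-\infty$. We write $U_t=J(V_t)-F_\star$ and $\Delta=U_0$.

**Definition 3.2 (Smoothness; Zhang et al., 2020; Li et al., 2023).** Let $\ell$ be positive, continuous and nondecreasing. The loss is *$\ell$-smooth* if $\|\nabla^2F(X)\|_{\rm op}\le\ell(\|\nabla F(X)\|)$ for all $X$. It is *$L$-smooth* if $\ell\equiv L$, and *$(L_0,L_1)$-smooth* if $\ell(u)=L_0+L_1u$. The function $\ell$ is *sub-quadratic* if $\ell(u)=o(u^2)$.

**Accumulator rules.** Given a nonincreasing $h:[0,\infty)\to(0,\infty)$, consider

$$V_{t+1}=V_t-\eta_tp_t,\qquad \eta_t=h(S_t),\qquad S_t=\sum_{j\le t}\|p_j\|^2. \tag{1}$$

The *power rule* has $h(S)=\gamma(\beta+S)^{-\alpha}$ with $\gamma,\beta>0$ and $0\le\alpha<1$. AdaGrad-Norm is the case $\alpha=1/2$.

The function $h$ may depend on the problem constants, but not on $\epsilon$. This restriction matters, since a constant stepsize of order $\epsilon^2$ achieves $O(\epsilon^{-4})$ (Anonymous, 2026, Corollary 4.3).

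**Stochastic gradients.** Noise appears only in Section 6.

**Assumption 3.3 (Finite variance).** Given the past, the estimate $\widehat G_t$ has mean $\nabla F(B_tA_t)$ and variance at most $\sigma^2$. The stochastic factor gradient is $g_t=(\widehat G_tA_t^\top,\,B_t^\top\widehat G_t)$.

## 4 ADAGRAD ON SMOOTH LOSSES

We begin with the standard initialization, in which $B_0=0$ and $A_0$ is random.

**Theorem 4.1 (Divergence of AdaGrad-Norm).** *Fix any $m,n,r$, any $\gamma,\beta>0$, any $q\in(0,1)$, and a law of $A_0$ with $A_0e_1\ne0$ almost surely. There is a bounded, 1-smooth $F\in C^\infty$ such that, with probability at least $1-q$, AdaGrad-Norm started at $(0,A_0)$ satisfies*

$$\inf_{t\ge0}\frac{\|\nabla J(V_t)\|}{\sqrt{t+1}}>0.$$

*Proof sketch.* On a linear loss, the increments of the product tend to $4\gamma^2$, whatever the initialization. We let the loss be linear for a long stretch and then periodic with period $4\gamma^2$. One intermediate step sends almost all runs to the same phase. From then on, an iterate that lands too far forward sees a smaller slope and takes a shorter step, so the phase is stable. The iterates remain on descending slopes forever and jump over every minimum. The mechanism is analogous to phase stability in particle accelerators (McMillan, 1945). The proof is in Appendix B.

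For a fixed initialization, a simpler argument covers coordinatewise methods.

**Proposition 4.2 (Coordinatewise methods).** *Let $r=1$, $B_0=0$ and $A_0=e_1^\top$. Consider coordinatewise AdaGrad, or Adam (Kingma & Ba, 2015) with learning rate $\gamma/\sqrt{t+1}$, with any hyperparameters and a positive stabilizing constant. There is a lower-bounded 1-smooth loss on which $\liminf_t\|\nabla J(V_t)\|/\sqrt t>0$.*

## 5 ACCUMULATOR RULES UNDER GENERALIZED SMOOTHNESS

We next ask whether a different function of $S_t$ repairs the method.

### 5.1 Upper Bound

For $2/3<\alpha<1$, define

$$\mathcal T_\alpha(\epsilon)=\begin{cases}\epsilon^{-2-2/(3\alpha-2)},&2/3<\alpha<3/4,\\ \epsilon^{-10}\log^4(1/\epsilon),&\alpha=3/4,\\ \epsilon^{-2-2/(1-\alpha)},&3/4<\alpha<1.\end{cases}$$

**Theorem 5.1 (Convergence of power rules).** *Under Assumption 3.1, the power rule satisfies the following for $0<\epsilon\le1/2$.*

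*(a) If $F$ is $L$-smooth and $\alpha>2/3$, then $T_\epsilon\le C\,\mathcal T_\alpha(\epsilon)$.*

*(b) If $F$ is $(L_0,L_1)$-smooth and $\alpha>3/4$, then $T_\epsilon\le\exp(C\epsilon^{-2})$.*

*The constant $C$ depends only on $\alpha,\beta,\gamma,\Delta,R_0$ and the smoothness constants.*

*Proof sketch.* The cumulative first-order decrease is of order $S_t^{1-\alpha}$. While all gradients exceed $\epsilon$, the factors travel at most $1/\epsilon$ times this amount. The squared increments of the product therefore sum to $O(\epsilon^{-2}\int^{S_t}z^{2-4\alpha}dz)$. For smooth losses this sum enters additively, and the decrease overtakes it when $\alpha>2/3$. For $(L_0,L_1)$-smooth losses it enters through an exponential, and we use that the integral converges when $\alpha>3/4$. See Appendix C.

### 5.2 Lower Bound

**Theorem 5.2 (Lower bounds for every accumulator rule).** *Let $m\ge2$, $n>r$ and $B_0=0$, and let $A_0$ have largest singular value one. For every rule (1) there are $c,\epsilon_0>0$, depending only on $h$, such that the following hold for $0<\epsilon\le\epsilon_0$.*

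*(a) Some 1-smooth loss with $\Delta\le4$ has $T_\epsilon\ge c\,\epsilon^{-10}$. For a power rule, the loss can be chosen so that $T_\epsilon\ge c\,\mathcal T_\alpha(\epsilon)$ if $\alpha>2/3$, and $T_\epsilon=\infty$ if $\alpha\le2/3$.*

*(b) Some $(1,3)$-smooth loss with $\Delta\le4$ has $T_\epsilon\ge\exp(c\,\epsilon^{-2})$. For a power rule with $\alpha\le3/4$, the loss can be chosen so that $T_\epsilon=\infty$.*

*Proof sketch.* We hold the factor gradient at $2\epsilon$. The stepsize then stays of constant order for about $\epsilon^{-2}$ iterations, during which the factors reach norm of order $1/\epsilon$. The product makes order $\epsilon^{-2}$ jumps of constant length, and the loss can rise by a constant across each. The rule must later descend this height with its reduced stepsize.

For (b), we add a weight-gradient component that is proportional to the loss and invisible to both factors. Generalized smoothness then permits curvature proportional to the loss, so each jump multiplies the loss by a constant. Appendix D gives the construction.

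Table 1: Worst-case $T_\epsilon$ with exact gradients.

| Rule | Smooth losses | $(L_0,L_1)$-smooth losses |
|---|---|---|
| $0\le\alpha\le2/3$ | $\infty$ | $\infty$ |
| $2/3<\alpha<3/4$ | $\Theta(\epsilon^{-2-2/(3\alpha-2)})$ | $\infty$ |
| $\alpha=3/4$ | $\Theta(\epsilon^{-10}\log^4(1/\epsilon))$ | $\infty$ |
| $3/4<\alpha<1$ | $\Theta(\epsilon^{-2-2/(1-\alpha)})$ | $\exp(\Theta(\epsilon^{-2}))$ |
| Any rule (1) | $\Omega(\epsilon^{-10})$ | $\exp(\Omega(\epsilon^{-2}))$ |
| Rule (2) below | $\Theta(\epsilon^{-4})$ | $\Theta(\epsilon^{-4})$ |

*Remark 5.3.* For full fine-tuning, every power $\alpha\in(1/2,1)$ needs only $O(\epsilon^{-2})$ iterations on both classes (Appendix C). The thresholds and the exponential gap are therefore effects of the factorization.

## 6 FACTOR-RESCALED ADAGRAD

The lower bounds suggest controlling the motion of the product directly. We use $V_{t+1}=V_t-\eta_tg_t$ with

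$$Z_t=e+\sum_{j\le t}\frac{\|g_j\|^2}{1+R_j},\qquad \eta_t=\frac{\gamma}{(1+R_t)\sqrt{Z_t}\,\log Z_t}. \tag{2}$$

The division by $1+R_t$ follows Mu & Klabjan (2025). The logarithm makes the squared steps summable, as a power above $1/2$ does in Li & Orabona (2019).

**Theorem 6.1 (Noise-adaptive convergence).** *Suppose Assumptions 3.1 and 3.3 hold with $\sigma\le\bar\sigma$, and fix $V_0$ and $q\in(0,1)$. Assume one of the following.*

*(i) $F$ is $(L_0,L_1)$-smooth and $\gamma>0$ is arbitrary.*

*(ii) $F$ is $\ell$-smooth with $\ell$ sub-quadratic, and $\gamma\le\gamma_0$ for a suitable $\gamma_0(\Delta,\ell,\bar\sigma,q)>0$.*

*Then there is $C=C(\gamma,\Delta,R_0,\ell,\bar\sigma,q)$ such that, for each $0<\epsilon\le1/2$, rule (2) satisfies*

$$T_\epsilon\le C\big(\epsilon^{-4}+\sigma^2\epsilon^{-8}\log^2(1/\epsilon)\big)$$

*with probability at least $1-q$.*

For $\gamma\le1$, rule (2) belongs to the classes covered by Theorems 4.4 and 5.3 of Anonymous (2026). Those theorems give $\Omega(\epsilon^{-4})$ for $\sigma=0$, and $\Omega(\epsilon^{-8})$ at fixed confidence for $\sigma=1$. One rule thus matches both, up to $\log^2(1/\epsilon)$ in the second case. The horizon-tuned upper bound of that paper has no logarithm and a better dependence on $q$. We have not optimized $C$, which can be exponential in the problem parameters.

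*Proof sketch.* The squared increments of the product have a bounded sum on every sample path. This controls $\log(1+U_t)$. The same estimate gives $R_t=O(\epsilon^{-2})$ until time $T_\epsilon$, and an AdaGrad-type argument then applies to $p_t/\sqrt{1+R_t}$. See Appendix E.

## 7 CONCLUSION

The accumulated squared gradient is enough to choose a stepsize for full fine-tuning, but not for LoRA. The usual square root can diverge. The best fixed replacement has exponent 10 on smooth losses, and every fixed replacement is exponentially slow under $(L_0,L_1)$-smoothness. Rescaling by the factor norm restores the rates of tuned schedules, up to logarithms under noise. These are worst-case results: our hard losses are nonconvex and depend on the hyperparameters, and we do not claim that they describe typical fine-tuning runs.

## A TECHNICAL TOOLS

Throughout the appendices, $c$ and $C$ denote positive constants that may change between lines and never depend on $\epsilon$ or $t$.

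### A.1 One-step estimates

We use two facts from Li et al. (2023), in the form given in Lemmas A.1 and A.2 of Anonymous (2026). If $F$ is $\ell$-smooth with sub-quadratic $\ell$ and is bounded below, then

$$\|\nabla F(X)\|^2\le2\ell(2\|\nabla F(X)\|)\,(F(X)-F_\star). \tag{3}$$

If also $\|\nabla F(X)\|\le G$ and $\|Y\|\le G/\ell(2G)$, then

$$F(X+Y)\le F(X)+\langle\nabla F(X),Y\rangle+\tfrac12\ell(2G)\|Y\|^2. \tag{4}$$

**Lemma A.1 (One factor step).** *Let $\|D\|\le\lambda$, $p=\nabla J(V)$ and $w=\sqrt{1+\|V\|^2}\,\|D\|$. Let $U$ and $U_+$ be the objective gaps at $V$ and $V-D$.*

*(a) If $F$ is $L$-smooth, then $U_+\le U-\langle p,D\rangle+Cw^2$.*

*(b) If $F$ is $(L_0,L_1)$-smooth, then $1+U_+\le(1+U)e^{Cw^2}-\langle p,D\rangle$.*

*(c) If $\ell$ is sub-quadratic, then for each $\bar U$ there are $\bar w,C>0$, depending only on $\bar U$ and $\ell$, such that the inequality in (a) holds whenever $U\le\bar U$ and $w\le\bar w$.*

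*In (a) and (b), $C$ depends only on $\lambda,\Delta,R_0$ and the smoothness constants.*

*Proof.* Put $X=BA$ and $G=\|\nabla F(X)\|$. The product changes by $Y=-D_BA-BD_A+D_BD_A$. Hence

$$\|Y\|\le\|V\|\|D\|+\tfrac12\|D\|^2\le(1+\lambda/2)w,\qquad \langle\nabla F(X),Y\rangle\le-\langle p,D\rangle+\tfrac12G\|D\|^2.$$

For (a), compare with the initial point and use (3) to get $G\le\sqrt{2L\Delta}+L(R_0+\|V\|^2)/2$. The Taylor remainder is at most $L\|Y\|^2/2$, and the claim follows.

For (b), (3) gives $G\le4L_1U+\sqrt{2L_0U}\le C(1+U)$. By Grönwall's inequality, $L_0+L_1\|\nabla F\|\le(L_0+L_1G)e^{L_1\|Y\|}$ on the segment from $X$ to $X+Y$. Thus

$$1+U_+\le(1+U)(1+Cw^2e^{Cw})-\langle p,D\rangle.$$

Treating $w\le1$ and $w\ge1$ separately shows that $1+Cw^2e^{Cw}\le e^{C'w^2}$.

For (c), (3) and sub-quadratic growth give $G\le\bar G$ for some $\bar G(\bar U,\ell)>0$. Take $\bar w=\min\{1,\bar G/(2\ell(2\bar G))\}$. Then $\|Y\|\le2w$, so (4) applies with $\bar G$. □

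### A.2 Reduction to two scalars

Let $u,v$ be unit vectors, and write $A_0u=a_0\omega$ with $a_0>0$ and $\|\omega\|=1$. Take $B_0=0$ and $F(X)=\varphi(v^\top Xu)$. By induction, gradient descent gives

$$B_t=b_tv\omega^\top,\qquad A_t=A_0+(a_t-a_0)\omega u^\top.$$

Put $x_t=a_tb_t$, $N_t=a_t^2+b_t^2$, $G_t=-\varphi'(x_t)$ and $\theta_t=\eta_tG_t$. Then $v^\top B_tA_tu=x_t$ and $\|p_t\|^2=G_t^2N_t$, and

$$a_{t+1}\pm b_{t+1}=(1\pm\theta_t)(a_t\pm b_t). \tag{5}$$

Consequently,

$$d_t:=x_{t+1}-x_t=\theta_tN_t+\theta_t^2x_t,\qquad N_{t+1}-N_t=4\theta_tx_t+\theta_t^2N_t. \tag{6}$$

We also use $N_t-2x_t=(a_t-b_t)^2$. As long as every $\theta_t\ge0$, both $a_t$ and $b_t$ are nonnegative and nondecreasing.

## B PROOF OF THE DIVERGENCE RESULTS

### B.1 AdaGrad-Norm

*Proof of Theorem 4.1.* Take $F(X)=\varphi(X_{11})$ and use Appendix A.2. Multiplying the loss by $\delta$ has the same effect on the iterates as replacing $\beta$ by $\beta/\delta^2$. It therefore suffices to construct, for every $\beta$, a loss with $|\varphi''|\le\Lambda$, where $\Lambda$ depends only on $\gamma$ and $q$. We then apply the construction with $\beta\Lambda^2$ and divide the loss by $\Lambda$.

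Write

$$P=4\gamma^2,\qquad \Sigma_t=\beta+S_t,\qquad k_t=\eta_tN_t=\gamma N_t/\sqrt{\Sigma_t}.$$

**The run on a linear loss.** Let $\varphi(x)=-x$. Then $\theta_t=\eta_t$ and $\Sigma_t-\Sigma_{t-1}=N_t\ge a_0^2$, so $\eta_t\to0$. If $\sum\eta_t$ were finite, (5) would bound $N_t$. This would force $\eta_t\ge c/\sqrt{t+1}$, a contradiction. Hence $\sum\eta_t=\infty$, and (5) gives $a_t+b_t\to\infty$ and $a_t-b_t\to0$. By (6),

$$N_{t+1}-N_t=(2+o(1))\,\gamma\,\frac{\Sigma_t-\Sigma_{t-1}}{\sqrt{\Sigma_t}}.$$

The last fraction is at most $2(\sqrt{\Sigma_t}-\sqrt{\Sigma_{t-1}})$. Summing gives $N_{t+1}=O(\sqrt{\Sigma_t})$, and so $\Sigma_{t+1}/\Sigma_t\to1$. The fraction is therefore asymptotic to this upper bound. Summing again gives $N_t/\sqrt{\Sigma_t}\to4\gamma$. Thus $k_t\to P$ and $d_t\to P$ for every $a_0>0$.

**The loss.** For $x^*>0$, let $\mathcal E$ be the event that the linear run satisfies

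$$|k_t/P-1|\le\tfrac1{100},\qquad|d_t/P-1|\le\tfrac1{100},\qquad|a_t-b_t|\le1$$

at every $t$ with $x_{t+1}\ge x^*$. Its probability tends to one as $x^*\to\infty$. Choose $x^*$ so that $\mathbb P(\mathcal E)\ge1-q/2$, and large enough in terms of $\gamma$ for the estimates below.

Split $[x^*,x^*+P/2)$ into $\lceil2/q\rceil$ half-open intervals of equal length $\kappa$. On $\mathcal E$, the linear run visits at most one of them. So there is one, say $[z,z+\kappa)$, such that with probability at least $1-q$ the event $\mathcal E$ holds and this interval is avoided. We work on that event from now on.

Put $y=z+3P$. Choose a smooth function $G=-\varphi'$ with the following properties:

- $G=0$ on $(-\infty,-1]$, and $G=1$ on $[0,z]$.
- $G(x)=(y-x)/P$ on $[z+\kappa,z+2P]$.
- On $[y-P/4,\infty)$, $G$ is $P$-periodic with mean zero, and $G(y+s)=1-s/P$ for $|s|\le P/4$.

To the right of $z$, we can take $G$ to be a translate of a profile that depends only on $P$ and $\kappa$. Hence $|\varphi''|\le\Lambda(\gamma,q)$. The zero mean makes $\varphi$ bounded.

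**One-step expansions.** In the rest of the proof, implied constants depend only on $\gamma$. Suppose that $N_t$ is large and

$$|k_t/P-1|\le\tfrac1{20},\qquad|a_t-b_t|\le1,\qquad\tfrac12\le G_t\le3. \tag{7}$$

Then $\theta_t=k_tG_t/N_t\in[0,1]$, so $|a_{t+1}-b_{t+1}|\le1$. By (6),

$$d_t=k_tG_t+O(N_t^{-1}),\qquad N_{t+1}=N_t+2k_tG_t+O(N_t^{-1})\ge N_t+P/2. \tag{8}$$

We have $\Sigma_t=PN_t^2/(4k_t^2)$ and $\Sigma_{t+1}=\Sigma_t+G_{t+1}^2N_{t+1}$. If $|G_{t+1}|\le3$, it follows that

$$\log\frac{k_{t+1}}{k_t}=\frac2{N_t}\Big(k_tG_t-\frac{(k_tG_{t+1})^2}{P}\Big)+O(N_t^{-2}). \tag{9}$$

**Stability of the phase.** Let $t_0$ be the first index with $x_{t_0}\ge z$. The actual and linear runs have the same iterates through $t_0$, so $x_{t_0}\in[z+\kappa,z+2P]$. Applying (9) at $t_0-1$ gives $|k_{t_0}/P-1|\le1/50$.

Set $y_t=y+(t-t_0)P$. We prove by induction that (7) and $G_t=(y_t-x_t)/P$ hold for all $t\ge t_0$. Both hold at $t_0$. Suppose they hold through time $t$. By (8),

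$$|x_{t+1}-y_t|\le|k_t-P|\,G_t+O(N_t^{-1})\le P/4.$$

Hence $G_{t+1}=(y_{t+1}-x_{t+1})/P\in[3/4,5/4]$. Only the bound on $k_{t+1}$ remains to be checked.

Put $e_t=k_tG_t-P$, which is bounded. Since $G_{t+1}-G_t=(P-d_t)/P$,

$$k_tG_{t+1}=P+(1-k_t/P)\,e_t+O(N_t^{-1}).$$

Substituting this into (9) gives

$$\Big|\log\frac{k_{t+1}}{k_t}\Big|=O\Big(\frac{|e_t|}{N_t}+\frac1{N_t^2}\Big),\qquad\frac{|e_{t+1}|}{N_{t+1}}\le\frac{|e_t|}{20N_t}+O(N_t^{-2}).$$

The same estimates hold at all indices from $t_0$ to $t$. By (8), $\sum_{j=t_0}^tN_j^{-2}=O(1/N_{t_0})$. The second estimate then yields $\sum_{j=t_0}^t|e_j|/N_j=O(1/N_{t_0})$. The first gives $|\log(k_{t+1}/k_{t_0})|=O(1/x^*)$, uniformly in $t$. For large $x^*$, this closes the induction.

Thus $G_t\ge1/2$ at every iteration, and $N_t\ge a_0^2$ grows at least linearly after $t_0$. Since $\|p_t\|=G_t\sqrt{N_t}$, the theorem follows. □

### B.2 Coordinatewise methods

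*Proof of Proposition 4.2.* Run the method on $-\delta X_{11}$. Only $a=A_{11}$ and $b=B_{11}$ move. Both are nondecreasing, and both are positive from time one. For either coordinate, the gradient magnitude $r_t$ is therefore nondecreasing and eventually positive.

Let $\beta$ be the stabilizing constant. The AdaGrad increment is at least $\gamma r_t/\sqrt{\beta+(t+1)r_t^2}$. In Adam, the corrected first moment has magnitude at least $(1-\beta_1)r_t$, and the corrected second moment is at most $r_t^2$. Its increment is thus at least

$$\frac{\gamma(1-\beta_1)\,r_t}{(r_t+\beta)\sqrt{t+1}}.$$

In both cases $a_t,b_t\to\infty$. So both increments eventually exceed $c/\sqrt t$, with $c>0$ independent of $\delta$. For some $t_0$ and all $t\ge t_0$, we then have $a_t,b_t\ge c\sqrt t$ and $x_{t+1}-x_t\ge c^2$.

Fix a smooth $\psi$ supported in $(-c^2/2,c^2/2)$ with $\psi(s)=s$ near zero, and take $\delta=1/\|\psi''\|_\infty$. Define $\varphi(x)=-\delta x$ for $x\le x_{t_0}$, and

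$$\varphi(x)=-\delta x_{t_0}-\delta\sum_{t\ge t_0}\psi(x-x_t)\qquad(x\ge x_{t_0}).$$

The loss $\varphi(X_{11})$ is 1-smooth and bounded below. It has the same gradient as the linear loss at every iterate, so it produces the same run. Finally, $\|p_t\|=\delta\sqrt{N_t}\ge\delta c\sqrt t$ for $t\ge t_0$. □

## C PROOF OF THE UPPER BOUND FOR POWER RULES

Define

$$\mathcal Q_\alpha(S)=\begin{cases}S^{3-4\alpha},&\alpha<3/4,\\ \log(e+S),&\alpha=3/4,\\ 1,&\alpha>3/4.\end{cases}$$

*Proof of Theorem 5.1.* Put $\Sigma_t=\beta+S_t$ and $W_t=\sum_{j\le t}\eta_j\|p_j\|^2$. Since $\alpha>1/2$, every step has length at most $\gamma\beta^{1/2-\alpha}$, so Lemma A.1 applies. Monotonicity of $h$ gives

$$\gamma S_t\Sigma_t^{-\alpha}\le W_t\le\frac{\gamma}{1-\alpha}\Sigma_t^{1-\alpha}. \tag{10}$$

Fix $t<T_\epsilon$. For $j\le t$ we have $\|p_j\|\le\|p_j\|^2/\epsilon$. Hence $\|V_j\|\le\sqrt{R_0}+W_j/\epsilon$, and so $1+R_j\le C\epsilon^{-2}\Sigma_j^{2-2\alpha}$. With $w_j^2=(1+R_j)\eta_j^2\|p_j\|^2$, and using $2-4\alpha<0$,

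$$\sum_{j\le t}w_j^2\le C\epsilon^{-2}\int_\beta^{\Sigma_t}z^{2-4\alpha}\,dz. \tag{11}$$

Because $t+1\le S_t/\epsilon^2$, it remains to bound $S_t$. We may assume $S_t\ge\beta$.

(a) Summing Lemma A.1(a) gives $W_t\le\Delta+C\sum_{j\le t}w_j^2$. By (10) and (11),

$$S_t^{1-\alpha}\le C\epsilon^{-2}\mathcal Q_\alpha(S_t).$$

Solving this in each of the three ranges of $\alpha$ gives $S_t\le C\epsilon^2\mathcal T_\alpha(\epsilon)$.

(b) For $\alpha>3/4$, the sum in (11) is at most $C\epsilon^{-2}$. Divide the inequality of Lemma A.1(b) at step $j$ by $\exp(C\sum_{i\le j}w_i^2)$, and sum over $j\le t$. This gives $W_t\le(1+\Delta)\exp(C\epsilon^{-2})$. By (10), $S_t\le\exp(C\epsilon^{-2})$. □

For Remark 5.3, note that without the factorization Lemma A.1 holds with $w=\|D\|$. Then $\sum w_j^2\le\gamma^2\int_\beta^\infty z^{-2\alpha}dz<\infty$. So $W_t$ and $S_t$ are bounded, and $T_\epsilon=O(\epsilon^{-2})$.

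## D PROOF OF THE LOWER BOUND FOR ACCUMULATOR RULES

Put $\delta=2\epsilon$ and $\bar S=1/h(0)$. Take $\epsilon$ small enough that $\delta\le\min\{1/36,\bar S\}$ and $\delta^2\le\bar S/4$. Constants in this appendix depend only on $h$.

### D.1 The hard trajectory

Let $u$ be a top right singular vector of $A_0$, so that $a_0=1$. In Appendix A.2, prescribe $G_t=\delta/\sqrt{N_t}$. Then

$$\|p_t\|=\delta,\qquad S_t=(t+1)\delta^2,\qquad\eta_t=h(S_t).$$

Define

$$H_t=\delta^2\sum_{j\le t}\eta_j,\qquad Q_t=\delta^2\sum_{j\le t}\eta_j^2H_j^2.$$

**Lemma D.1 (Trajectory estimates).** *For every $t$,*

$$G_td_t\le2\eta_t\delta^2,\qquad0\le G_t-G_{t+1}\le\delta d_t,\qquad d_t\ge\eta_tH_t/\sqrt2,\qquad\eta_tH_t\ge h(S_t)^2S_t.$$

*Proof.* We have $N_t\ge1$ and $0<\theta_t\le1$. By (6), $\theta_tN_t\le d_t\le2\theta_tN_t$, which gives the first bound. Also $N_t\le N_{t+1}\le(1+\theta_t)^2N_t$, so $0\le G_t-G_{t+1}\le G_t\theta_t\le\delta d_t$.

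By (5), $a_t+b_t$ increases at step $t$ by $\eta_t\delta(a_t+b_t)/\sqrt{N_t}\ge\eta_t\delta$. Since $\eta_t\delta\le1$,

$$\sqrt{2N_t}\ge a_t+b_t\ge1+\delta\sum_{j<t}\eta_j\ge H_t/\delta.$$

Together with $d_t\ge\eta_t\delta\sqrt{N_t}$, this gives the third bound. The fourth follows from $H_t\ge\eta_tS_t$. □

At least $\bar S/(4\delta^2)$ indices satisfy $S_j\in[\bar S/2,\bar S]$. At each of them,

$$\eta_jH_j\ge c_1:=h(\bar S)^2\bar S/2. \tag{12}$$

### D.2 Interpolation

Let $f_0=4$ and

$$f_{t+1}=f_t-G_td_t+\tfrac18\mu_td_t^2, \tag{13}$$

where $\mu_t=1$ for part (a) and $\mu_t=f_t$ for part (b).

**Lemma D.2 (Realizing the trajectory).** *Suppose $f_0,\dots,f_T\ge1$. Then there is a positive loss with $F(0)=4$ and $T_\epsilon>T$. It is 1-smooth in case (a) and $(1,3)$-smooth in case (b). If $f_t\ge1$ for all $t$ and $\sum\eta_t=\infty$, there is such a loss with $T_\epsilon=\infty$.*

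*Proof.* Let $\Psi(s)=10s^3-15s^4+6s^5$ and $\chi(s)=-s^3(1-s)(4-3s)$. Both vanish at zero together with their first two derivatives. At $s=1$,

$$(\Psi,\Psi',\Psi'')=(1,0,0),\qquad(\chi,\chi',\chi'')=(0,1,0).$$

On $[0,1]$ we have $\Psi\ge0$, $|\Psi''|\le6$, $|\chi|\le1$ and $|\chi''|=12s(1-s)|2-5s|\le9$. For $t<T$ and $s\in[0,1]$, define

$$\varphi(x_t+sd_t)=f_t-G_td_ts+(G_t-G_{t+1})\,d_t\,\chi(s)+\tfrac18\mu_td_t^2\,\Psi(s).$$

These pieces join in $C^2$, with $\varphi(x_t)=f_t$, $\varphi'(x_t)=-G_t$ and $\varphi''(x_t)=0$. On piece $t$, Lemma D.1 gives

$$|\varphi''|\le9\delta+\tfrac34\mu_t\le\mu_t,\qquad\varphi\ge f_t-2G_td_t\ge f_t-4\delta\ge f_t/2.$$

Extend by $4-\delta x$ for $x\le0$, and by $f_T-G_T\sin(x-x_T)$ for $x\ge x_T$. In the infinite case, $d_t\ge\eta_t\delta$ implies $x_t\to\infty$, so no right extension is needed.

In case (a), $F(X)=\varphi(v^\top Xu)$ is 1-smooth and reproduces the trajectory.

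In case (b), $|\varphi''|\le2\varphi$ everywhere. Choose unit vectors $v'\perp v$ and $u'\in\ker A_0$, so that $u'\perp u$. Put

$$F(X)=\varphi(v^\top Xu)\,e^{z},\qquad z=v'^\top Xu'.$$

In the orthonormal coordinates $vu^\top$ and $v'u'^\top$,

$$\nabla F=e^z\begin{pmatrix}\varphi'\\ \varphi\end{pmatrix},\qquad\nabla^2F=e^z\begin{pmatrix}\varphi''&\varphi'\\ \varphi'&\varphi\end{pmatrix}.$$

Hence $\|\nabla^2F\|_{\rm op}\le e^z(2\varphi+|\varphi'|)\le3\|\nabla F\|$ at every matrix $X$.

Along the trajectory, $A_tu'=0$ and $B_t^\top v'=0$. Thus $z=0$, and the component $\varphi\,v'u'^\top$ contributes to neither factor gradient. This loss also reproduces the trajectory. □

### D.3 Proof of Theorem 5.2

**Smooth losses.** Lemma D.1 and (13) give

$$f_{t+1}\ge4-2H_t+\frac{Q_t}{16\delta^2}.$$

Suppose $f_{t+1}<1$. Then $H_t>1$, and $H_t\le h(0)S_t$ implies

$$S_t>\bar S,\qquad Q_t<32\delta^2H_t. \tag{14}$$

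By (12), $Q_t\ge c_1^2\bar S/4$, so $H_t\ge c\delta^{-2}$. The Cauchy–Schwarz inequality gives

$$H_t^2\le2\delta^2\sum_{j\le t}\eta_jH_j\le2\sqrt{S_tQ_t}.$$

Combining this with (14), we get $S_t\ge H_t^3/(128\delta^2)\ge c\delta^{-8}$. Therefore $t+1\ge c\delta^{-10}$, and Lemma D.2 proves the bound for general $h$.

For a power rule, $H_t\le CS_t^{1-\alpha}$. Lemma D.1 also gives

$$\eta_jH_j\ge cS_j^{1-2\alpha}\qquad\text{whenever }S_j\ge\bar S/2. \tag{15}$$

In this range, consecutive values of $S_j$ differ by a factor of at most two. So for $S_t>\bar S$,

$$Q_t\ge c\int_{\bar S/2}^{S_t}z^{2-4\alpha}dz\ge c\,\mathcal Q_\alpha(S_t).$$

Thus (14) requires $\mathcal Q_\alpha(S_t)\le C\delta^2S_t^{1-\alpha}$. For $\alpha>2/3$, this yields $t+1\ge c\,\mathcal T_\alpha(\epsilon)$.

For $\alpha\le2/3$, it yields $\bar S^{2-3\alpha}\le C\delta^2$, which is false for small $\delta$. Then $f_t\ge1$ for all $t$. Power rules have $\sum\eta_t=\infty$ on this trajectory, so Lemma D.2 gives $T_\epsilon=\infty$.

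**Generalized smooth losses.** Put $\Pi_t=\prod_{j\le t}(1+d_j^2/8)$. With $\mu_t=f_t$, (13) gives

$$\frac{f_{t+1}}{\Pi_t}=4-\sum_{j\le t}\frac{G_jd_j}{\Pi_j}.$$

Let $t_1$ be the first index with $S_{t_1}>\bar S$, so that $t_1\le\bar S/\delta^2$. By Lemma D.1, the terms with $j<t_1$ sum to at most two, and every $G_jd_j\le1$. Hence

$$f_{t+1}\ge1\qquad\text{whenever}\qquad\sum_{j=t_1}^t\Pi_j^{-1}\le1.$$

By (12), $\Pi_{t_1-1}\ge(1+c_1^2/16)^{\bar S/(4\delta^2)}=e^{c/\delta^2}$. The condition therefore holds for all $t\le e^{c/\delta^2}$, which proves the bound for general $h$.

Now take a power rule with $\alpha\le3/4$. For $j\ge t_1$ and small $\delta$, (15) gives $d_j^2\ge c/S_j\ge16/(j+1)$. So $1+d_j^2/8\ge(j+3)/(j+1)$, and

$$\sum_{j\ge t_1}\Pi_j^{-1}\le e^{-c/\delta^2}\sum_{j\ge t_1}\frac{(t_1+1)(t_1+2)}{(j+2)(j+3)}=(t_1+1)\,e^{-c/\delta^2}.$$

This is at most one for small $\delta$. Lemma D.2 gives $T_\epsilon=\infty$. □

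## E PROOF OF THE UPPER BOUND FOR FACTOR-RESCALED ADAGRAD

*Proof of Theorem 6.1.* Let $\mathbb E_t$ denote expectation given the past. Define

$$\rho_t=\sqrt{1+R_t},\qquad\hat p_t=\frac{p_t}{\rho_t},\qquad\zeta_t=\frac{g_t-p_t}{\rho_t},\qquad\phi_t=\frac{\gamma}{\sqrt{Z_t}\log Z_t},$$

with $Z_{-1}=e$. Assumption 3.3 gives $\mathbb E_t\zeta_t=0$ and $\mathbb E_t\|\zeta_t\|^2\le\sigma^2$. The step is $D_t=\phi_t(\hat p_t+\zeta_t)/\rho_t$. With $w_t=\rho_t\|D_t\|$, every sample path satisfies

$$\sum_tw_t^2=\sum_t\phi_t^2(Z_t-Z_{t-1})\le\gamma^2\int_e^\infty\frac{dz}{z\log^2z}=\gamma^2. \tag{16}$$

In particular $\|D_t\|\le w_t\le\gamma$, so each iterate is a bounded random variable.

**Correlation between stepsize and noise.** As in Wang et al. (2023), we charge this correlation to the telescoping decrease of the stepsize. Put

$$\bar\phi_t=\mathbb E_t\phi_t,\qquad\pi_t=\bar\phi_t\|\hat p_t\|^2,\qquad\kappa_t=\sigma^2(\phi_{t-1}-\bar\phi_t).$$

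Then $\kappa_t\ge0$ and $\mathbb E\sum_t\kappa_t\le\sigma^2\gamma$. Since $0\le\phi_t\le\phi_{t-1}$, the conditional variance of $\phi_t$ is at most $\bar\phi_t(\phi_{t-1}-\bar\phi_t)$. By Cauchy–Schwarz,

$$\|\mathbb E_t[\phi_t\zeta_t]\|=\|\mathbb E_t[(\phi_t-\bar\phi_t)\zeta_t]\|\le\sqrt{\bar\phi_t\kappa_t}.$$

It follows that

$$\mathbb E_t\langle p_t,D_t\rangle\ge\pi_t-\sqrt{\pi_t\kappa_t}\ge\tfrac12(\pi_t-\kappa_t), \tag{17}$$

$$\|p_t\|\,\|\mathbb E_tD_t\|\le\pi_t+\sqrt{\pi_t\kappa_t}\le2\pi_t+\kappa_t. \tag{18}$$

**The objective gap.** We choose $M$ and $\bar U$ with $\log(1+\bar U)=4M/q$ so that, whenever $U_t\le\bar U$,

$$U_{t+1}\le U_t-\langle p_t,D_t\rangle+C_1(1+U_t)w_t^2, \tag{19}$$

and so that

$$\log(1+\Delta)+\bar\sigma^2\gamma/2+C_1\gamma^2\le M. \tag{20}$$

In case (i), Lemma A.1(b) and $w_t\le\gamma$ give (19) with $C_1$ independent of $\bar U$. We take equality in (20).

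In case (ii), we first set $M=1+\log(1+\Delta)$. Lemma A.1(c) then supplies $C_1$ and $\bar w$. We choose $\gamma_0\le\bar w$ small enough for (20).

Let $\tau=\inf\{t:U_t>\bar U\}$. For $t<\tau$, concavity of the logarithm, (17) and (19) give

$$\mathbb E_t\log(1+U_{t+1})\le\log(1+U_t)-\frac{\pi_t}{2(1+\bar U)}+\frac{\kappa_t}2+C_1\mathbb E_tw_t^2.$$

Sum up to $\min\{T,\tau\}$, take expectations, and let $T\to\infty$. By (16) and (20),

$$\mathbb P(\tau<\infty)\le q/4,\qquad\mathbb E\sum_{t<\tau}\phi_t\|\hat p_t\|^2=\mathbb E\sum_{t<\tau}\pi_t\le2M(1+\bar U). \tag{21}$$

**The factor norm.** The function $V\mapsto\sqrt{1+\|V\|^2}$ has gradient norm and Hessian norm at most one. For $t<T_\epsilon$, (18) therefore gives

$$\mathbb E_t\rho_{t+1}\le\rho_t+\frac{2\pi_t+\kappa_t}{\epsilon}+\tfrac12\mathbb E_tw_t^2.$$

By (16) and (21), $\mathbb E\rho_\nu\le C_2/\epsilon$ for every bounded stopping time $\nu\le\min\{\tau,T_\epsilon\}$. Stopping at the first crossing of $4C_2/(q\epsilon)$ shows that this level is exceeded by time $\min\{\tau,T_\epsilon\}$ with probability at most $q/4$.

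**The iteration count.** Fix $T\ge1$. By the preceding bounds and Markov's inequality, the following hold together with probability at least $1-q$:

$$\tau=\infty,\qquad\sup_{t\le T_\epsilon}\rho_t\le C/\epsilon,\qquad\sum_t\phi_t\|\hat p_t\|^2\le C,\qquad\sum_{t<T}\|\zeta_t\|^2\le4\sigma^2T/q.$$

On this event, put $Y=\sum_{t<T}\|\hat p_t\|^2$ and $Z=Z_{T-1}$. Since $\phi_t$ is nonincreasing,

$$Y\le C\sqrt Z\log Z,\qquad Z\le e+2Y+8\sigma^2T/q.$$

As $\sqrt Z\log Z=o(Z)$, these imply $Z\le C(1+\sigma^2T)$. If $T_\epsilon\ge T$, then $\|\hat p_t\|\ge\epsilon^2/C$ for all $t<T$, and hence

$$T\epsilon^4\le C\sqrt{1+\sigma^2T}\,\log(e+\sigma^2T). \tag{22}$$

When $\sigma^2T\le1$, (22) gives $T\le C\epsilon^{-4}$. Otherwise it gives

$$\sqrt{\sigma^2T}\le C\sigma^2\epsilon^{-4}\log(e+\sigma^2T).$$

Since $\sigma\le\bar\sigma$, this forces $\log(e+\sigma^2T)\le C\log(1/\epsilon)$, and so $T\le C\sigma^2\epsilon^{-8}\log^2(1/\epsilon)$. Choosing $T$ to be the least integer above the sum of these two bounds, we conclude that $T_\epsilon<T$ with probability at least $1-q$. □
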